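# On Regression-Based Bid Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller allocates $N$ items to observed requests for bundles. The requests are generated by an uncontrolled Markov process with a large state space, and item prices are linear combinations of basis functions. We replace the maximization in Bellman's equation by a Euclidean projection. The new equation defines a price function, and approximate value iteration for it converges with any bounded basis. For bounded payoffs and discount factor $\alpha$, we give a temporal-difference algorithm that uses polynomially many sample paths and earns at least $\theta V^*-2\epsilon\sqrt{N/(1-\alpha)}-\delta$ in expectation. Here $V^*$ is the optimal expected payoff, $\delta$ is a chosen tolerance, and $\epsilon$ is the least root-mean-square error with which weights in a given ball fit the price function. The fraction $\theta$ is $1/(L+1)$ for arbitrary payoffs on bundles of at most $L$ items, at least $1/(2+\ln L)$ for subadditive payoffs, and $1/2$ for gross substitutes. The order of the error term cannot be improved by policies that see the state only through the requests and the basis functions.

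## 1 Introduction

Regression methods for optimal stopping have a theory that is rare in approximate dynamic programming. Tsitsiklis and Van Roy [16] showed that approximate value iteration converges for every choice of basis functions. Van Roy [17] showed that the resulting policy loses at most
$$\frac{2.17}{1-\alpha}\|Q^*-\Pi Q^*\|_\pi,$$
where $Q^*$ is the continuation value function, $\Pi$ projects onto the span of the basis, and $\pi$ is an invariant measure. The basis has to approximate just one function. Its span need not be closed, even approximately, under the dynamic programming operator.

Optimal stopping is the problem of selling one item. We ask whether there is a comparable theory for selling many items that interact, as in network revenue management, online matching and combinatorial allocation. A standard policy in these settings assigns each item a *bid price* and accepts the bundle whose payoff most exceeds its price [15]. When demand is driven by many factors, one would like to fit these prices by regression.

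There are two obstacles. First, the inventory takes $2^N$ values, and approximating the optimal payoff is NP-hard even without uncertainty. Second, the inventory is controlled, so the argument that makes Bellman's operator a contraction in a mean-square norm no longer applies. General analyses of regression methods for control [1, 6] give bounds that compound geometrically over time, at a rate that can exceed one. The analysis of exogenous processes in [13] approximates in the controlled coordinate but keeps separate weights for each exogenous state.

A different literature addresses the first obstacle by settling for a fraction of the optimum. For independent requests that use at most $L$ items, Ma, Rusmevichientong, Sumida and Topaloglu [14] obtain the fraction $1/(L+1)$. Correa et al. [5] obtain it for arbitrary payoffs on such bundles, using prices defined by a fixed-point equation. Larger fractions are known for independent requests without complementarities [9, 4]. Jiang [11] extends the fraction $1/(L+1)$ in revenue management to Markovian demand, by a recursion over all states of the Markov process. None of these results accounts for the errors of a misspecified regression.

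The main contribution of this paper is a guarantee that combines the two kinds of result. We define a price function $q^*$, equal to $Q^*$ in the case of optimal stopping. From sample paths we compute regression-based bid prices whose expected payoff is at least
$$\theta V^*-2\sqrt{\frac{N}{1-\alpha}}\;\min_{|r|\le R}\|q^*-\Phi r\|_\pi-\delta .$$
Here $\Phi r$ is the linear combination with weights $r$, and $\pi$ is the discounted distribution of the exogenous state. We assume that payoffs and basis functions are bounded, and that each request is observed before it is served. The fraction $\theta$ is $1/(L+1)$ in general, $1/(1+H_L)$ for subadditive payoffs, and $1/2$ for gross substitutes, where $H_L=1+\frac12+\cdots+\frac1L$. The number of sample paths is polynomial and does not depend on the size of the state space.

The proof rests on two constructions. The first is a price update that is a projection onto a polyhedron. It is nonexpansive, as the regression analysis requires, and its optimality conditions yield the inequalities needed for a fraction of the optimum. With this update, approximate value iteration has an error term of order $1/(1-\alpha)$. The second is a correction to the regression targets that depends on which items the current policy has sold. It reduces the order to $1/\sqrt{1-\alpha}$, which we show is the best possible.

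## 2 Preliminaries

### 2.1 Problem Formulation

Let $x_0,x_1,\ldots$ be a Markov process on a measurable space $\mathcal X$, with transition kernel $P$ and initial distribution $\nu$. Let $\mathcal F_t$ be generated by $x_0,\ldots,x_t$, and let $\alpha\in(0,1)$. All functions on $\mathcal X$ are taken to be measurable.

The set of items is $I=\{1,\ldots,N\}$. For $q\in\mathbb R^N$ and $A\subseteq I$ we write $q[A]=\sum_{i\in A}q_i$. The indicator vector of $A$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_I$. The Euclidean norm of $q$ is $|q|$.

Each state $x$ determines a *request*. This consists of a family $\mathcal A(x)$ of bundles of at most $L$ items, and a payoff $v(x,A)\in[0,B]$ for each $A\in\mathcal A(x)$. The empty bundle is always allowed and has payoff zero.

Starting from $S_0=I$, a policy makes an $\mathcal F_t$-measurable choice $A_t\in\mathcal A(x_t)$ with $A_t\subseteq S_t$, which leaves $S_{t+1}=S_t\setminus A_t$. Its expected payoff is
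$$V=E\sum_{t=0}^\infty\alpha^t v(x_t,A_t).$$
Let $V^*$ be the supremum over policies. Note that $0\le V\le NB$.

The best surplus available from a set $S$ at prices $q\in\mathbb R^N$ is
$$\Gamma(x,q,S)=\max\{v(x,A)-q[A] : A\in\mathcal A(x),\ A\subseteq S\}.$$
It is nonnegative and nonincreasing in $q$. A maximizer is said to be *demanded from $S$*, and finding one is a *demand query*. The formulation includes the following problems.

1. **Network Revenue Management.** Each seat is an item. A bundle is allowed if it consists of one seat on each leg of an itinerary acceptable to the customer, and $L$ is the largest number of legs.

2. **Subadditive Payoffs.** Each $\mathcal A(x)$ is closed under taking subsets, and $v(x,A)\le v(x,A')+v(x,A\setminus A')$ whenever $A'\subseteq A\in\mathcal A(x)$.

3. **Gross Substitutes** [12]. If $A$ is demanded from $I$ at prices $q\in\mathbb R^N$ and $q'\ge q$, then some bundle demanded from $I$ at $q'$ contains every $i\in A$ with $q'_i=q_i$. Weighted online matching is an example.

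4. **Optimal Stopping.** Here $N=L=1$, and $g(x)=v(x,\{1\})$ is the payoff for stopping.

An undiscounted problem with finite horizon $h$ also fits. Append time to the state, allow only the empty bundle after time $h$, take $\alpha=h/(h+1)$, and multiply the payoffs at time $t\le h$ by $\alpha^{-t}\le e$.

### 2.2 Regression-Based Bid Prices

Given $q:\mathcal X\to\mathbb R^N$, the *greedy policy* chooses a bundle demanded from $S_t$ at prices $q(x_t)$. Ties are broken by a fixed order on bundles. We denote its expected payoff by $V(q)$.

We are given $K$ bounded basis functions with values in $\mathbb R^N$. They form the columns of a matrix $\Phi(x)$, scaled so that its operator norm is at most one for every $x$. A common case uses the same scalar features for all items, with separate weights for each.

Errors are measured by
$$\|q\|_\pi^2=\int|q(x)|^2\,\pi(dx),\qquad \pi=(1-\alpha)\sum_{t=0}^\infty\alpha^t\nu P^t .$$
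If $\nu$ is invariant, then $\pi=\nu$. In all cases,
$$\alpha\,\pi P\le\pi\qquad\text{and}\qquad(1-\alpha)\nu\le\pi. \tag{2.1}$$
Let $\Pi$ denote orthogonal projection onto $\{\Phi r: r\in\mathbb R^K\}$ in this norm.

## 3 Objectives

In this section we identify a fraction of the optimum to aim for, a function for the basis to approximate, and the smallest error term one can hope for.

### 3.1 Maximizing Expected Payoff

Some multiplicative loss is unavoidable. Hazan, Safra and Schwartz [10] prove that, for large fixed $L$, it is NP-hard to approximate a largest disjoint subfamily of given $L$-element sets within a factor $\Omega(L/\ln L)$.

Present $m$ such sets one at a time, each with payoff one, and let $\alpha=1-1/(2m)$. Discounting then changes payoffs by at most a factor of two. The process is deterministic with $m+1$ states, so a basis of polynomial size represents every function of the state. Unless P = NP, no efficient deterministic method therefore guarantees more than a fraction $O((\ln L)/L)$ of $V^*$, even with no approximation error.

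### 3.2 The Price Function

In optimal stopping, the update $q\mapsto\max(g,q)$ moves the price to the nearest point that covers the payoff. We generalize this description, allowing part of each payoff to be left as surplus.

Fix $\kappa>0$. For $x\in\mathcal X$ and $q\in\mathbb R^N$, let $(j,z)\in\mathbb R^N\times\mathbb R^L$ be the unique solution of
$$\begin{aligned}\text{minimize}\quad&\tfrac12|j-q|^2+\tfrac\kappa2|z|^2\\ \text{subject to}\quad&j[A]+z_1+\cdots+z_{|A|}\ge v(x,A),\qquad \emptyset\ne A\in\mathcal A(x).\end{aligned} \tag{3.1}$$
Define $T_xq=j$. We interpret $\kappa=\infty$ as the constraint $z=0$. For optimal stopping this gives $T_xq=\max(g(x),q)$.

The parameter $\kappa$ and a second parameter $\eta$ depend on the class of problems. We set $\theta=\eta/(1+1/\kappa)$.

| Class | $\kappa$ | $\eta$ | $\theta$ |
|---|---|---|---|
| Arbitrary payoffs | $L$ | $1/L$ | $1/(L+1)$ |
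| Subadditive payoffs | $1/H_L$ | $1$ | $1/(1+H_L)$ |
| Gross substitutes | $1$ | $1$ | $1/2$ |
| Optimal stopping | $\infty$ | $1$ | $1$ |

From now on, $(\kappa,\eta,\theta)$ is any row of the table that applies to the problem. The next two lemmas contain the properties of $T_x$ on which the analysis rests.

**Lemma 1** *Let $j=T_xq$ and $u=j-q$. Then:*

*(a) $|T_xq-T_xq'|\le|q-q'|$ for all $q'$, and $|T_x0|\le B\sqrt N$;*

*(b) $u\ge0$;*

*(c) $v(x,A)\le j[A]+u[I]/\kappa$ for all $A\in\mathcal A(x)$.*

**Proof:** The claims are immediate for optimal stopping, so let $\kappa<\infty$. The solution of (3.1) is the projection of $(q,0)$ onto a closed convex set, in the norm $(|j|^2+\kappa|z|^2)^{1/2}$. Such projections are nonexpansive, and $(B\mathbf 1,0)$ is feasible. This gives (a).

Write $Z_k=z_1+\cdots+z_k$, with $Z_0=0$. Since the constraints are linear, there are multipliers $\mu_A\ge0$ such that
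$$u=\sum_A\mu_A\mathbf 1_A,\qquad \kappa z_k=\sum_{|A|\ge k}\mu_A,\qquad v(x,A)-j[A]=Z_{|A|}\ \text{ if }\mu_A>0. \tag{3.2}$$
Hence $u\ge0$ and $z_1\ge\cdots\ge z_L\ge0$. Moreover,
$$u[I]=\sum_A\mu_A|A|=\kappa Z_L. \tag{3.3}$$
Part (c) follows from feasibility and $Z_{|A|}\le Z_L$. ■

The second lemma says that, whatever the inventory, the surplus still available and the price increases on sold items together cover a fixed share of the total price increase. It is a one-period analogue of the balancedness conditions used for prophet inequalities [9, 8]. The harmonic sum in the subadditive case arises much as it does in analyses of uniform prices [7, 2].

**Lemma 2** *Let $u=T_xq-q$. For every $S\subseteq I$,*
$$\Gamma(x,q,S)+u[I\setminus S]\ge\eta\,u[I].$$

**Proof:** For optimal stopping, $u=(g(x)-q)^+$ and equality holds for both choices of $S$.

In the other cases we use (3.2), omit $x$, and call $A$ *active* if $\mu_A>0$. Let $\gamma=\Gamma(j,S)$. Since $j\ge q$, it suffices to prove the inequality with $\gamma$ in place of $\Gamma(q,S)$.

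*Arbitrary payoffs.* Let $k$ be the largest size of an active bundle contained in $S$, or zero if there is none. Then $\gamma\ge Z_k$. If $k<L$, every active bundle of size greater than $k$ meets $I\setminus S$, so
$$u[I\setminus S]\ge\sum_{|A|>k}\mu_A=Lz_{k+1}\ge Z_L-Z_k .$$
The inequality $u[I\setminus S]\ge Z_L-Z_k$ also holds if $k=L$. Thus $\gamma+u[I\setminus S]\ge Z_L=u[I]/L$, by (3.3).

*Subadditive payoffs.* Since $\eta=1$, we must show $u[S]\le\gamma$. For an active bundle $A$,
$$\begin{aligned}\gamma&\ge v(A\cap S)-j[A\cap S]\\&\ge\big(v(A)-j[A]\big)-\big(v(A\setminus S)-j[A\setminus S]\big)\\&\ge Z_{|A|}-Z_{|A\setminus S|}\\&\ge|A\cap S|\,z_{|A|}.\end{aligned}$$
Fix $\ell\ge1$ and consider the active bundles with $|A\cap S|\ge\ell$. If there are any, let $k$ be the smallest of their sizes. By (3.2) and the last display, their multipliers sum to at most $\kappa z_k\le\kappa\gamma/\ell$. Therefore
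$$u[S]=\sum_{\ell=1}^L\ \sum_{|A\cap S|\ge\ell}\mu_A\le\kappa H_L\gamma=\gamma .$$

*Gross substitutes.* Again we show $u[S]\le\gamma$. Put $z_{L+1}=0$. Since $\kappa=1$, the multipliers of bundles of size $k$ sum to $z_k-z_{k+1}$.

Let $A$ be active with $|A|=k$. Since $z$ is nonincreasing, every allowed bundle $A'$ satisfies
$$v(A')-j[A']-|A'|z_k\le Z_{|A'|}-|A'|z_k\le Z_k-kz_k,$$
with equality for $A'=A$. Thus $A$ is demanded from $I$ at prices $j+z_k\mathbf 1$.

Now raise the prices outside $S$ until no demanded bundle meets $I\setminus S$. The substitutes property gives a bundle that contains $A\cap S$ and is demanded from $S$ at $j+z_k\mathbf 1$. Evaluating this bundle at $j+z_{k+1}\mathbf 1$ shows that
$$(z_k-z_{k+1})\,|A\cap S|\le\Gamma(j+z_{k+1}\mathbf 1,S)-\Gamma(j+z_k\mathbf 1,S).$$
Hence the right-hand side is at least $\sum_{|A|=k}\mu_A|A\cap S|$. This remains true if no bundle of size $k$ is active. Summing over $k$ gives $u[S]\le\gamma-\Gamma(j+z_1\mathbf 1,S)\le\gamma$. ■

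For a bounded function $q:\mathcal X\to\mathbb R^N$, define
$$(Tq)(x)=T_x\,q(x),\qquad Fq=\alpha PTq .$$
By Lemma 1, $F$ is a contraction in the norm $\sup_x|q(x)|$ and preserves nonnegativity. It therefore has a unique bounded fixed point
$$q^*=Fq^*,$$
and $q^*\ge0$. We call $q^*$ the *price function* and write $j^*=Tq^*$. For optimal stopping, $q^*=Q^*$.

In general, each coordinate of $q^*$ is the continuation value function of a stopping problem. Let $g_i=j_i^*$ where $j_i^*>q_i^*$, and $g_i=0$ elsewhere. Then $q_i^*=\alpha P\max(g_i,q_i^*)$. One may read $g_i$ as the share of the current payoff that (3.1) offers to item $i$.

The following identity converts one-period inequalities into bounds on expected payoff.

**Lemma 3** *Let $q$ be bounded. Let $w_0,w_1,\ldots$ be uniformly bounded random vectors, with $w_0$ deterministic and $w_{t+1}$ measurable with respect to $\mathcal F_t$. Then*
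$$E\sum_{t=0}^\infty\alpha^t\big((Tq)(x_t)\cdot w_t-q(x_t)\cdot w_{t+1}\big)=E\,(Tq)(x_0)\cdot w_0+E\sum_{t=0}^\infty\alpha^t(Fq-q)(x_t)\cdot w_{t+1}.$$

**Proof:** Conditioning on $\mathcal F_t$ gives
$$\alpha E\,(Tq)(x_{t+1})\cdot w_{t+1}=E\,(Fq)(x_t)\cdot w_{t+1}.$$
Substitute this and rearrange the absolutely convergent series. ■

For any policy, we henceforth let
$$w_t=\eta\mathbf 1-\mathbf 1_{I\setminus S_t}. \tag{3.4}$$
Then $w_0=\eta\mathbf 1$, $w_{t+1}=w_t-\mathbf 1_{A_t}$, and $|w_t|\le\sqrt N$. In this notation, Lemma 2 states that for every $q\in\mathbb R^N$,
$$(T_{x_t}q)\cdot w_t-q\cdot w_{t+1}\le q[A_t]+\Gamma(x_t,q,S_t). \tag{3.5}$$
If $A_t$ is demanded from $S_t$ at $q$, the right-hand side equals $v(x_t,A_t)$.

Let $W=E\,j^*(x_0)[I]$ be the expected initial price of the whole inventory.

**Theorem 1** $\;V(q^*)\ge\eta W\ge\theta V^*$.

**Proof:** The first inequality follows from (3.5) and Lemma 3, since $Fq^*=q^*$.

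For the second, take any policy and abbreviate $q_t^*=q^*(x_t)$ and $j_t^*=j^*(x_t)$. By Lemma 1(b) and (c),
$$v(x_t,A_t)\le\big(j_t^*[S_t]-q_t^*[S_{t+1}]\big)+\frac1\kappa\big(j_t^*[I]-q_t^*[I]\big).$$
Apply Lemma 3 once to the sequence $\mathbf 1_{S_t}$ and once to the constant sequence $\mathbf 1$. Each expression in parentheses has expected discounted sum $W$. Hence $V^*\le(1+1/\kappa)W$. ■

### 3.3 Competing with the Best Approximation

Theorem 1 suggests judging an algorithm by how far it falls short of $\theta V^*$, relative to
$$\epsilon=\|q^*-\Pi q^*\|_\pi .$$
Call a policy *basis-limited* if its decisions depend only on time, on the present and past requests and values of $\Phi$, and on independent randomness such as training data. Such a policy may use unlimited computation and full knowledge of the model.

The next result shows that a shortfall of order $\epsilon\sqrt{N/(1-\alpha)}$ is unavoidable, however small a fixed fraction of $V^*$ one aims for.

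**Theorem 2** *For each $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Whenever $N(1-\alpha)\le1/C_\beta$, there is an instance with $N$ items and $L=\kappa=1$ in which every basis-limited policy satisfies*
$$\beta V^*-V\ \ge\ N\ \ge\ \frac{\epsilon}{C_\beta}\sqrt{\frac N{1-\alpha}} .$$

**Proof:** Let $m=\lceil8/\beta\rceil$ and $C_\beta=2^m(m+1)$. Divide the first $N(m+1)$ periods into $N$ blocks, and number the periods of each block $k=0,\ldots,m$. Throughout these blocks, $\alpha^t\ge1/2$. Afterwards only the empty bundle is allowed.

Let $Y_1,\ldots,Y_N$ be independent with values in $\{0,\ldots,m\}$ and $\Pr(Y_i\ge k)=2^{-k}$ for $k\le m$. During block $i$, the state is $(t,Y_i)$ and the only nonempty allowed bundle is $\{i\}$. Its payoff in period $k$ is $2^k$ if $Y_i\ge k$, and zero otherwise. Let the basis span all $\mathbb R^N$-valued functions of time that vanish after the last block.

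To a basis-limited policy, the payoffs offered within a block form a martingale with initial value one. Optional stopping gives $V\le N$. A policy that sees the state can sell item $i$ in period $Y_i$ of its block, and $E\,2^{Y_i}=1+m/2$. Hence $\beta V^*\ge\beta N(m+2)/4\ge2N$.

During block $i$, the map $T_x$ changes only coordinate $i$, replacing $q_i$ by $q_i+\frac12(v(x,\{i\})-q_i)^+$. Thus $0\le q_i^*\le2^m$, and outside block $i$ the function $q_i^*$ depends only on time. It follows that $\epsilon^2\le(1-\alpha)N(m+1)4^m$, which gives the second inequality. ■

## 4 Approximate Value Iteration

The direct way to fit $q^*$ is to iterate $q\leftarrow\Pi Fq$. Each iteration is a least-squares regression of $\alpha(Tq)(x')$ on $\Phi(x)$, where $x\sim\pi$ and $x'\sim P(x,\cdot)$. The inventory does not appear in it.

Here and in the next section we use the following identity, valid in any inner product space:
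$$2\langle a-\xi,\,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b-\xi\|^2-\|\xi\|^2. \tag{4.1}$$
The next lemma carries the contraction argument of [16], and the residual and error bounds of [17, Lemmas 5 and 6], over to our operator.

**Lemma 4** *The map $\Pi F$ is a contraction with modulus $\sqrt\alpha$ in $\|\cdot\|_\pi$. Its fixed point $\tilde q$ satisfies*
$$\|\tilde q-q^*\|_\pi\le\frac{\epsilon}{\sqrt{1-\alpha}},\qquad\|\tilde q-F\tilde q\|_\pi\le2\epsilon .$$

**Proof:** Jensen's inequality, Lemma 1(a) and (2.1) give
$$\|Fq-Fq'\|_\pi^2\le\alpha^2\int|q-q'|^2\,d(\pi P)\le\alpha\|q-q'\|_\pi^2,$$
and $\Pi$ is nonexpansive.

Apply (4.1) with $a=\tilde q-q^*$, $b=F\tilde q-q^*$ and $\xi=\Pi q^*-q^*$. The left-hand side vanishes, because $a-\xi$ lies in the span of the basis and $a-b$ is orthogonal to it. Since $\|b\|_\pi^2\le\alpha\|a\|_\pi^2$, we obtain
$$(1-\alpha)\|a\|_\pi^2+\|a-b-\xi\|_\pi^2\le\epsilon^2 .$$
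Both bounds follow. ■

**Theorem 3** *If $\tilde q=\Pi F\tilde q$, then*
$$V(\tilde q)\ge\theta V^*-\frac{3\sqrt N}{1-\alpha}\,\epsilon .$$

**Proof:** By (3.5), Lemma 3 and the Cauchy–Schwarz inequality,
$$V(\tilde q)\ge\eta\,E\,(T\tilde q)(x_0)[I]-\frac{\sqrt N}{1-\alpha}\|F\tilde q-\tilde q\|_\pi .$$
By Lemma 1(a) and (2.1),
$$E\,(T\tilde q)(x_0)[I]\ge W-\sqrt{\frac N{1-\alpha}}\,\|\tilde q-q^*\|_\pi .$$
Now apply Lemma 4, Theorem 1 and $\eta\le1$. ■

The dependence on $\alpha$ in Theorem 3 cannot be improved for this algorithm. To see this, we adapt the two-state example in [17, Theorem 3].

Take $N=L=\kappa=1$, $\alpha\ge32/33$ and $\gamma=32(1-\alpha)/\alpha\le1$. There are two absorbing states, with initial probabilities $7/8$ and $1/8$ and payoffs $1$ and $1+\gamma$. The only basis function is constant. Writing $g$ for the payoff, we have $q^*=\alpha g/(2-\alpha)$, so $\epsilon\le\gamma/2\le17(1-\alpha)$.

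The fixed point $\tilde q$ is the zero of the decreasing function
$$q\mapsto\tfrac\alpha2E(g-q)^+-(1-\alpha)q,$$
which is positive at $q=1$. The greedy policy therefore never sells in the first state, and $V(\tilde q)\le\frac14\le\frac12V^*-\frac14$. The shortfall stays constant while $\epsilon$ is of order $1-\alpha$.

## 5 Temporal-Difference Learning

We now close the gap between Theorems 2 and 3. In the example, a price that is slightly too high causes the same mistake in every period. Lowering all prices by a constant guards against this. However, the policy also tends to sell exactly when a price is underestimated, so the regression should take into account where sales occur.

Fix $c>0$. With weights $r$ we associate the greedy policy for the prices $\Phi r-c\eta\mathbf 1$, and we write
$$V_r=V(\Phi r-c\eta\mathbf 1).$$
Along a trajectory of this policy, let $q_t=\Phi(x_t)r$, let $w_t$ be given by (3.4), and define the target
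$$y_t=T_{x_t}(q_t-c\,w_{t+1})+c\,w_t . \tag{5.1}$$
With $c=0$, this would be the target of approximate value iteration.

An *episode* is a path $x_0,\ldots,x_\zeta$, where $\zeta$ is independent of the process and $\Pr(\zeta\ge t)=\alpha^t$. Its temporal-difference direction is
$$d(r)=\sum_{t=0}^{\zeta}\Phi(x_t)^\top\big(q_t-1_{\{t<\zeta\}}\,y_{t+1}\big).$$

Given a radius $R>0$ and a number of episodes $M$, let
$$G=\frac{\sqrt2\,\big(2R+(B+2c)\sqrt N\big)}{1-\alpha}.$$
The algorithm is as follows.

1. Set $r_1=0$.
2. For $m=1,\ldots,M$, compute $d_m=d(r_m)$ on a fresh episode. Let $r_{m+1}$ be the projection of $r_m-\frac{R}{G\sqrt M}\,d_m$ onto the ball $\{|r|\le R\}$.
3. Return $\hat r$ drawn uniformly from $r_1,\ldots,r_M$.

The algorithm needs only independent paths of requests and basis function values. It does not use $P$, and it never restarts the process from a chosen state. Requests must be recorded in full, including payoffs for bundles that are no longer available.

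The analysis takes two lemmas. The first is a pathwise inequality. By Lemma 3, the terms $j_t^*\cdot w_t-q_t^*\cdot w_{t+1}$ have expected discounted sum $\eta W$ under every policy. The lemma shows that earning less than this benchmark makes the target more accurate than the current prices, up to a cost incurred only at sales.

**Lemma 5** *For every $r$ and $t$, along every trajectory,*
$$|q_t-q_t^*|^2-|y_t-j_t^*|^2\ \ge\ 2c\big(j_t^*\cdot w_t-q_t^*\cdot w_{t+1}-v(x_t,A_t)\big)-3c^2|A_t| .$$

**Proof:** Let $\bar q=q_t-cw_{t+1}$ and $\bar j=T_{x_t}\bar q$. Expanding squares gives
$$\begin{aligned}|q_t-q_t^*|^2&=|\bar q-q_t^*|^2+2c(\bar q-q_t^*)\cdot w_{t+1}+c^2|w_{t+1}|^2,\\|y_t-j_t^*|^2&=|\bar j-j_t^*|^2+2c(\bar j-j_t^*)\cdot w_t+c^2|w_t|^2.\end{aligned}$$
By Lemma 1(a), $|\bar j-j_t^*|\le|\bar q-q_t^*|$. Also,
$$|w_{t+1}|^2-|w_t|^2=(1-2\eta)|A_t|\ge-|A_t|.$$
The left-hand side of the claim is therefore at least
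$$2c\big(j_t^*\cdot w_t-q_t^*\cdot w_{t+1}\big)-2c\big(\bar j\cdot w_t-\bar q\cdot w_{t+1}\big)-c^2|A_t| . \tag{5.2}$$

The bundle $A_t$ is demanded from $S_t$ at the prices $p=q_t-c\eta\mathbf 1$. On $S_t$ we have $\bar q=p+c\mathbf 1_{A_t}\ge p$. Hence (3.5) gives
$$\begin{aligned}\bar j\cdot w_t-\bar q\cdot w_{t+1}&\le\bar q[A_t]+\Gamma(x_t,\bar q,S_t)\\&\le p[A_t]+c|A_t|+\Gamma(x_t,p,S_t)\\&=v(x_t,A_t)+c|A_t| .\end{aligned}$$
Substituting this in (5.2) completes the proof. ■

The second lemma shows that, when the current policy performs poorly, the expected update moves toward every weight vector that fits $q^*$ well.

**Lemma 6** *For all $r,r'\in\mathbb R^K$,*
$$(r-r')\cdot E\,d(r)\ \ge\ c\,(\theta V^*-V_r)-\frac{3Nc^2}{2}-\frac{\|q^*-\Phi r'\|_\pi^2}{2(1-\alpha)} .$$

**Proof:** Define
$$a_t=q_t-q_t^*,\qquad b_t=\alpha E[\,y_{t+1}-j_{t+1}^*\mid\mathcal F_t],\qquad\xi_t=\Phi(x_t)r'-q_t^* .$$
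Since $q_t^*=\alpha E[j_{t+1}^*\mid\mathcal F_t]$, we have $a_t-b_t=q_t-\alpha E[y_{t+1}\mid\mathcal F_t]$. Averaging over $\zeta$ and applying (4.1),
$$\begin{aligned}2(r-r')\cdot E\,d(r)&=2E\sum_{t=0}^\infty\alpha^t(a_t-\xi_t)\cdot(a_t-b_t)\\&\ge E\sum_{t=0}^\infty\alpha^t\big(|a_t|^2-|b_t|^2\big)-\frac{\|q^*-\Phi r'\|_\pi^2}{1-\alpha}.\end{aligned}$$
By Jensen's inequality,
$$E\sum_{t=0}^\infty\alpha^t|b_t|^2\le E\sum_{t=0}^\infty\alpha^{t+2}|y_{t+1}-j_{t+1}^*|^2\le E\sum_{t=0}^\infty\alpha^t|y_t-j_t^*|^2 .$$
Each item is sold at most once, so $\sum_t|A_t|\le N$. Lemmas 5 and 3 now give
$$E\sum_{t=0}^\infty\alpha^t\big(|a_t|^2-|b_t|^2\big)\ge2c(\eta W-V_r)-3Nc^2 .$$
Finally, $\eta W\ge\theta V^*$ by Theorem 1. ■

The expected direction $E\,d(r)$ can be discontinuous, and we do not claim that the iterates converge. Lemma 6 makes convergence unnecessary, because the regret argument for online gradient descent [18] applies directly. A gradient-descent style of analysis was used for Q-learning in optimal stopping in [3].

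Let
$$\epsilon_R=\min_{|r|\le R}\|q^*-\Phi r\|_\pi .$$
This equals $\epsilon$ once the ball contains weights for $\Pi q^*$. We can now state our main result.

**Theorem 4** *For every $c>0$, $R>0$ and $M\ge1$, the output of the algorithm satisfies*
$$E\,V_{\hat r}\ \ge\ \theta V^*-\frac{3Nc}{2}-\frac{\epsilon_R^2}{2c(1-\alpha)}-\frac{RG}{c\sqrt M}. \tag{5.3}$$
*Moreover, for every $\delta>0$, one can select $c$ and $\hat r$ without knowing $\epsilon_R$ so that*
$$E\,V_{\hat r}\ \ge\ \theta V^*-2\epsilon_R\sqrt{\frac N{1-\alpha}}-\delta, \tag{5.4}$$
*using a number of episodes polynomial in $N$, $B$, $R$, $1/(1-\alpha)$ and $1/\delta$.*

**Proof:** Suppose $|r|\le R$. Then $|q_t|\le R$, and Lemma 1(a) gives $|y_t|\le R+(B+2c)\sqrt N$. Since $E(\zeta+1)^2\le2/(1-\alpha)^2$, it follows that $E|d(r)|^2\le G^2$.

Let $r'$ attain $\epsilon_R$, and let $\lambda=R/(G\sqrt M)$. Projection onto the ball does not increase the distance to $r'$, so
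$$|r_{m+1}-r'|^2\le|r_m-r'|^2-2\lambda(r_m-r')\cdot d_m+\lambda^2|d_m|^2 .$$
Summing and taking expectations,
$$\frac1M\sum_{m=1}^ME\,(r_m-r')\cdot d_m\le\frac{R^2}{2\lambda M}+\frac{\lambda G^2}{2}=\frac{RG}{\sqrt M}.$$
Apply Lemma 6 conditionally on each $r_m$ and divide by $c$. This proves (5.3).

For (5.4), we may assume $\delta\le NB$. Let $c^*=\epsilon_R/\sqrt{3N(1-\alpha)}$. If $c^*>B$, the right-hand side of (5.4) is negative and any output satisfies it. So suppose $c^*\le B$.

Run the algorithm for $c=B,B/2,B/4,\ldots$, ending with the first value $c_{\min}\le\delta/(9N)$. Then $c_{\min}\ge\delta/(18N)$, so a polynomial $M$ makes the last term of (5.3) at most $\delta/3$ in every run. The other two error terms sum to
$$\frac{3N}{2}\Big(c+\frac{(c^*)^2}{c}\Big).$$
If $c^*<c_{\min}$, this is at most $\delta/3$ at $c=c_{\min}$. Otherwise, some run has $c$ within a factor $\sqrt2$ of $c^*$. For that run the sum is at most
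$$\frac{9Nc^*}{2\sqrt2}=\sqrt{\frac{27}{8}}\;\epsilon_R\sqrt{\frac N{1-\alpha}}\le2\epsilon_R\sqrt{\frac N{1-\alpha}} .$$

It remains to choose among the runs. Let $n$ be their number, which is logarithmic in $NB/\delta$. Evaluate each resulting policy on $M'$ fresh episodes and return the one with the largest average payoff. The undiscounted payoff of an episode lies in $[0,NB]$ and is an unbiased estimate of the policy's value. The expected loss from this selection is therefore at most $2NB\sqrt{n/M'}$, which is at most $\delta/3$ for a polynomial $M'$. ■

An episode has expected length $1/(1-\alpha)$. Each period requires $O(NK)$ arithmetic operations, one demand query, and one solution of the convex quadratic program (3.1), which has $N+L$ variables.

The bundles need not be listed explicitly. For $\kappa<\infty$, (3.2) allows us to add the constraints $z_1\ge\cdots\ge z_L$. Under these constraints $Z_k=\min_\ell\,(Z_\ell+(k-\ell)z_\ell)$, so the constraints of (3.1) become
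$$\Gamma(x,\,j+z_\ell\mathbf 1,\,I)\le Z_\ell-\ell z_\ell,\qquad\ell=1,\ldots,L.$$
Thus $L$ demand queries provide a separation oracle for the program.

We close by comparing Theorem 4 with earlier bounds. For network revenue management with observed requests, a finite state space and a complete basis, we have $\epsilon_R=0$ for large $R$. We then recover, up to $\delta$, the fraction $1/(L+1)$ of [14, 11]. The theorem retains this fraction on any state space and with any bounded basis, at an additive cost whose order is optimal by Theorem 2. For subadditive payoffs and general gross substitutes under Markovian demand, we are not aware of earlier guarantees with our fractions, even without approximation.

For optimal stopping started from an invariant distribution, $\theta=1$ and $q^*=Q^*$. For large $R$, the expected loss is then at most $2\epsilon/\sqrt{1-\alpha}+\delta$, compared with $2.17\,\epsilon/(1-\alpha)$ in [17]. This does not conflict with the sharpness result in that paper, which concerns the root-mean-square loss over initial states of the policy greedy for $\Pi Q^*$. That paper also allows unbounded payoffs and infinite invariant measures, which we do not.

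## 6 Conclusion

The theory of regression-based stopping depends on the fact that $q\mapsto\max(g,q)$ is nonexpansive. Viewing this map as a projection extends the theory to allocation problems with exponentially many inventory states. The basis needs to approximate only one price function, and mean-square accuracy along the uncontrolled process is enough. For arbitrary payoffs, the fraction of the optimum is within a logarithmic factor of the limit imposed by NP-hardness. The error term has the optimal order.

With more than one item, our approximation error refers to $q^*$, which generally differs from the marginal values of the optimal value function. We do not know whether an efficient algorithm can obtain a similar guarantee when only the optimal value function is well approximated. It also remains open whether a nonexpansive update gives a constant fraction for all submodular payoffs, and how far the approach extends to assortment problems, in which an offer is made before the customer's preferences are seen.
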